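# The Complexity of Risk Aversion in Stochastic Integer Programs of Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a fixed number of stages and fixed constraint matrices, the expected cost of a stochastic integer program on an explicit scenario tree can be minimized in polynomial time. We study which law-invariant risk criteria share this property when only right-hand sides are random. If costs belong to the input, a single three-stage model is NP-hard for every criterion consistent with second degree stochastic dominance, except the risk neutral ones. If costs are fixed as well, finite rational mixtures of Conditional Values-at-Risk (CVaR) of the total cost can be minimized in polynomial time. Every piecewise smooth spectral risk measure that is not a finite CVaR mixture leads to NP-hardness in three stages. Nesting any coherent risk measure other than the expectation or the maximum does so in four stages, even up to a small constant additive error. For the mean-CVaR model, the thresholds of three and four stages are exact. We also show that the classical two-stage model, with scenario-independent matrices given in the input, is NP-hard with one first-stage variable and two integer recourse variables.

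**Key words.** Stochastic integer programming – mean-risk models – conditional value-at-risk – time consistency – computational complexity

*Mathematics Subject Classification:* 90C15, 90C10, 90C60

## 1. Introduction

A decision under uncertainty produces a random cost, and the modeler has to say how such costs are ranked. With integer variables, this is also an algorithmic choice. Schultz and Tiedemann [27] looked for a risk measure that leaves stochastic integer programs well-posed and computationally accessible. They proposed the mean-risk model

$$\min_{x\in X}\ \mathbb E\,Z(x)+\rho\,\mathrm{CVaR}_\alpha(Z(x)). \tag{1}$$

Their algorithmic argument is a reformulation. One more first-stage variable and one more row per scenario turn (1) into an expectation model with the same block structure [27, Lemma 4.4 and Proposition 5.1].

The value of this block structure is now well understood. If the number of stages and the matrices are fixed, the expected cost can be minimized in time polynomial in the encoding length of the scenario tree, the right-hand sides and the costs [3,7,16,18]. This makes the question of [27] precise: *which criteria retain this property?* The reformulation does not answer it, even for CVaR. The added row consists of the cost coefficients, so the matrices are no longer fixed.

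Throughout, scenarios are listed explicitly, only right-hand sides are random, and criteria depend only on distributions. Beyond two stages, all variables are integer and bounded. We obtain three dichotomies.

**(a) Matrices fixed, costs in the input.** Among the criteria consistent with second degree stochastic dominance, only the risk neutral ones retain polynomial solvability, unless P = NP. All others are NP-hard on one three-stage model with at most six variables per stage (Theorem 4.4). Neither continuity nor convexity is assumed.

**(b) Matrices and costs fixed, risk of the total cost.** Finite CVaR mixtures with rational parameters are polynomial for every fixed number of stages (Proposition 5.1). Any spectral risk measure with piecewise smooth distortion that is not a finite CVaR mixture is strongly NP-hard in three stages (Theorem 4.5).

**(c) Matrices and costs fixed, nested risk.** The expectation and the maximum are polynomial. Every other coherent risk measure is NP-hard in four stages under Turing reductions, even if a small constant additive error is allowed (Theorem 4.6).

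Thus (b) singles out the family chosen in [27], while (a) and (c) mark its limits. For the mean-CVaR criterion, neither (a) nor (c) holds with fewer stages, unless P = NP (Propositions 5.4 and 5.5).

Result (a) rests on a fact about the two-stage model of [27] itself. If its scenario-independent matrices belong to the input, it is NP-hard with one first-stage variable and two integer recourse variables, already for the expectation (Theorem 4.3). With one integer recourse variable and fixed dimensions, the expectation and mean-CVaR models are polynomial (Proposition 5.4).

Earlier hardness results use features that are absent here. These include exponentially many scenarios [9], growing dimension (see [13] for CVaR), and constraints linking the blocks [5]. In constant dimension, hardness is known for recourse matrices that vary with the scenario, see [8] and the simultaneous incongruences problem in [12]. On the positive side, [10,21] solve two-stage problems with small recourse matrices and linear or separable convex objectives. Convex functions of fixed linear forms are treated in [15], and continuous variables in [4]. Rank-dependent utility on decision trees is NP-hard by [17]. Theorem 4.5 adds that hardness holds separately for each concave piecewise smooth distortion outside the CVaR family.

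Section 2 collects facts on risk criteria, and Section 3 states the models. Section 4 contains the hardness results and Section 5 the matching algorithms.

## 2. Conditional Value-at-Risk and Other Criteria

All random costs below take finitely many real values, each with rational probability. They can therefore be regarded as vectors on a finite space with the uniform distribution. A *criterion* $\mathcal R$ assigns to each random cost a real number that depends only on its distribution.

**Definition 2.1.**

(i) Write $Y\preceq Z$ if $\mathbb E(Y-\eta)^+\le \mathbb E(Z-\eta)^+$ for all $\eta\in\mathbb R$. A criterion is *risk averse* if $Y\preceq Z$ implies $\mathcal R(Y)\le\mathcal R(Z)$. This is consistency with second degree stochastic dominance, cf. [24]. Such a criterion is *risk neutral* if $\mathcal R(Z)=\mathcal R(\mathbb EZ)$ for all rational-valued $Z$.

(ii) A criterion is *coherent* [2] if it is monotone, convex and positively homogeneous, and $\mathcal R(Z+c)=\mathcal R(Z)+c$ for constants $c$.

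(iii) A coherent criterion is *spectral* [1] if
$$\mathcal R(Z)=\int_0^\infty g(\mathbb P(Z>z))\,dz\qquad\text{for } Z\ge0,$$
where the *distortion* $g:[0,1]\to[0,1]$ is concave and nondecreasing with $g(0)=0$ and $g(1)=1$. It is *piecewise smooth* if $g$ is three times continuously differentiable outside a finite set.

For $\alpha\in[0,1)$ we have, cf. [25],

$$\mathrm{CVaR}_\alpha(Z)=\min_{\eta\in\mathbb R}\Big\{\eta+\frac1{1-\alpha}\mathbb E(Z-\eta)^+\Big\}, \tag{2}$$

and the minimum is attained at one of the values of $Z$. In particular $\mathrm{CVaR}_0=\mathbb E$. We put $\mathrm{CVaR}_1:=\max$.

A *CVaR mixture* is a finite convex combination of these measures. It is *rational* if its weights and levels are. The distortion of $\mathrm{CVaR}_\alpha$, $\alpha<1$, is $\min\{p/(1-\alpha),1\}$. Hence the CVaR mixtures are exactly the spectral measures whose distortion consists of finitely many linear pieces on $(0,1]$. The *mean-CVaR criterion* is $(\mathbb E+\rho\,\mathrm{CVaR}_\alpha)/(1+\rho)$ with fixed rational $\alpha\in(0,1)$ and $\rho>0$.

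Let $\sigma$ take the values $\pm1$ with probability $1/2$ each. Let $\chi_p$ be the indicator of an event of rational probability $p$.

**Lemma 2.2.** *Let $\mathcal R$ be coherent, $\kappa:=\mathcal R(\sigma)$ and $g(p):=\mathcal R(\chi_p)$. Then the following holds:*

(i) *$\mathcal R$ is risk averse, $\mathbb E\le\mathcal R\le\max$, and $|\mathcal R(Y)-\mathcal R(Z)|\le\max|Y-Z|$.*

(ii) *If $\mathcal R\ne\mathbb E$, then $0<\kappa\le1$.*

(iii) *If $\mathcal R\neq\max$, then $g(p_0)<1$ for some rational $p_0\in(0,1)$, and*
$$0\le g(p')-g(p)\le (p'-p)/p_0\qquad\text{for } p_0\le p\le p'\le1 .$$

*Proof.* On a uniform space, $Y\preceq Z$ means that $Y$ is weakly majorized by $Z$. So $Y$ lies below a convex combination of permutations of $Z$, cf. [22]. This gives risk aversion, and $\mathbb EZ\preceq Z$ gives $\mathbb E\le\mathcal R$. The rest of (i) follows from monotonicity and the translation property.

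If $\mathbb EZ=0$ and $|Z|\le C$, then $Z\preceq C\sigma$, so $0\le\mathcal R(Z)\le C\kappa$. Hence $\kappa=0$ forces $\mathcal R=\mathbb E$, which proves (ii).

Every $Z$ satisfies $Z\ge\min Z+(\max Z-\min Z)\chi_p$ for some $p>0$. Hence $g=1$ on $(0,1]$ forces $\mathcal R=\max$. Finally, $(p/p')\chi_{p'}\preceq\chi_p$ yields $g(p')\le(p'/p)g(p)$, and the estimate follows. $\square$

## 3. Stochastic Integer Programs with Risk Aversion

We begin with the two-stage model of [27]. Let

$$\Phi(t):=\min\{q^\top y+q'^\top y':\ Wy+W'y'=t,\ y\in\mathbb Z_+^{\bar m},\ y'\in\mathbb R_+^{m'}\},\qquad t\in\mathbb R^s .$$

The matrices $W,W'$ are integral and all other data are rational. We assume that $W^\top u\le q$, $W'^\top u\le q'$ has a solution, so that $\Phi>-\infty$. The set $X\subseteq\mathbb R^m$ is a polytope with integer requirements on some or all components. For a random vector $h$ with scenarios $h_1,\dots,h_J$, the problem is

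$$\min\{\mathcal R(c^\top x+\Phi(h-Tx)):\ x\in X\}. \tag{3}$$

A decision is infeasible if $\Phi=+\infty$ in some scenario.

The multistage model lives on a scenario tree with $H$ levels and positive rational probabilities. The root has level 1 and all leaves have level $H$. A *policy* assigns a vector $x_\nu$ to each node $\nu$, subject to

$$T_tx_{\nu^-}+W_tx_\nu\le h_\nu,\qquad x_\nu\in\mathbb Z^{m_t}. \tag{4}$$

Here $t$ is the level of $\nu$ and $\nu^-$ is its parent, the first term being absent at the root. The data in (4) are integral, and the rows include lower and upper bounds on every variable. Node $\nu$ incurs the cost $q_t^\top x_\nu$ with $q_t$ rational. Note that $T_t,W_t,q_t$ depend only on the level.

Risk can enter in two standard ways. If $Z$ is the sum of the costs along a random path from the root to a leaf, the *total cost problem* is

$$\min\ \mathcal R(Z)\quad\text{subject to (4)}. \tag{5}$$

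For coherent $\mathcal R$, put $V_\nu:=q_H^\top x_\nu$ at the leaves. At the other nodes put $V_\nu:=q_t^\top x_\nu+\mathcal R(V_{\nu'})$, where $\nu'$ is a random child of $\nu$. The time consistent *nested problem*, cf. [26], is

$$\min\ V_{\rm root}\quad\text{subject to (4)}. \tag{6}$$

For $H=2$, both problems are special cases of (3). Solving a problem means returning an optimal policy or detecting infeasibility. Input numbers are encoded in binary. The criterion is never part of the input.

We quote the following known facts. They apply because (4), with slack variables added, has bounded entries and bounded primal treedepth.

**Proposition 3.1** ([7,18])**.** *Let $H$ and the matrices $T_t,W_t$ be fixed.*

(i) *Any rational linear function of $(x_\nu)_\nu$ can be minimized subject to (4) in polynomial time.*

(ii) *There is a constant $C$ such that, if a policy exists, every solution of the linear relaxation of (4) is within maximum-norm distance $C$ of a policy.*

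One modeling device will recur. Two-sided bounds on a linear expression can be tight at one node and too wide to matter at another. So the right-hand side can select which of several fixed equations is in force.

## 4. Structure and Hardness

We first show that right-hand sides alone can address the individual digits of one integer variable. The digits refer to an Ostrowski-type numeration system. Continued fractions were used for hardness in fixed dimension, in a different construction, by Nguyen and Pak [23].

For an integer $B\ge6$ let

$$a_0=0,\quad a_1=1,\quad a_{i+1}=Ba_i-a_{i-1},\qquad A_i:=a_0+\dots+a_i .$$

By induction, $a_{i+1}\ge(B-1)a_i$ and $A_{i-1}<a_i$ for $i\ge 1$. In particular $A_i<2a_i$.

**Lemma 4.1.** *An integer $x\in[0,A_n]$ has the form $\sum_{i=1}^n b_ia_i$ with $b\in\{0,1\}^n$ if and only if, for each $i=0,\dots,n$, the system*

$$0\le x-y_1\le A_i,\qquad 0\le a_ny_1-a_{n+1}y_2\le A_{n-i} \tag{7}$$

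*has a solution $y\in\mathbb Z^2$. In that case the solutions can be chosen in $[0,A_n]^2$.*

*Proof.* Put $e_i:=(a_i,a_{n+1-i})$ for $i=0,\dots,n+1$. Then $e_{i+1}=Be_i-e_{i-1}$ for $1\le i\le n$. So any two consecutive vectors form a basis of the same lattice $\Lambda$, whose determinant is $a_{n+1}$. Also, $e_i=a_ie_1-a_{i-1}e_0$ for $i\ge1$. With $u=y_1e_1-y_2e_0$, system (7) asks for a point $u\in\Lambda$ with

$$0\le x-u_1\le A_i,\qquad 0\le u_2\le A_{n-i}.$$

If $x=\sum_kb_ka_k$, then $u=\sum_{k>i}b_ke_k$ is such a point. It corresponds to $y=\sum_{k>i}b_k(a_k,a_{k-1})\in[0,A_n]^2$.

Conversely, let $u^i$ be such a point for each $i$. For $1\le i\le n$, the difference $d:=u^{i-1}-u^i$ satisfies

$$-a_i<d_1<2a_i,\qquad |d_2|<2a_{n+1-i}.$$

Hence $|\det(d,e_i)|<4a_ia_{n+1-i}$. This determinant is a multiple of

$$a_{n+1}=\det(e_{i+1},e_i)=a_{i+1}a_{n+1-i}-a_ia_{n-i}\ge(B-2)a_ia_{n+1-i},$$

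so it vanishes. Since $e_i$ belongs to a basis of $\Lambda$, we get $d=b_ie_i$ with $b_i\in\mathbb Z$. The bounds on $d_1$ give $b_i\in\{0,1\}$.

Finally, $u^n_2=0$, so $u^n$ is an integer multiple of $e_{n+1}=(a_{n+1},0)$. Since $|u_1^n|\le A_n<a_{n+1}$, we have $u^n=0$. Therefore $x=u^0_1=\sum_ib_ia_i$. $\square$

**Lemma 4.2.** *Suppose we are given a matrix $G\in\mathbb Z^{3\times3}$, integers $A,L$, and boxes $\mathcal B_1,\dots,\mathcal B_J\subseteq[-L,L]^3$ with integer vertices, where $G$ maps $[0,A]^3$ into $[-L,L]^3$. It is NP-hard to distinguish the following cases:*

- (Yes) *There is an integer $x\in[0,A]$ such that, for every $j$, some $y\in\{0,\dots,A\}^2$ satisfies $G(x,y)\in\mathcal B_j$.*
- (No) *For every integer $x\in[0,A]$ there is a $j$ such that no $y\in\mathbb Z^2$ satisfies $G(x,y)\in\mathcal B_j$.*

*Proof.* We reduce from Subset Sum [12], with positive integer weights $\gamma_1,\dots,\gamma_n$ and target $0\le\gamma_0<S:=1+\sum_{i\ge1}\gamma_i$. Take $B:=2nS+2$ and $\varepsilon:=1/(2n)$.

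The set $\Xi_i:=\{\xi\in\mathbb R: a_i\xi\in\gamma_i+[0,\varepsilon]+S\mathbb Z\}$ consists of intervals of length $\varepsilon/a_i$, repeated with period $S/a_i$. Since $(S+\varepsilon)/a_{i+1}\le\varepsilon/a_i$, each interval of $\Xi_i$ contains an interval of $\Xi_{i+1}$. Starting from $[\gamma_1,\gamma_1+\varepsilon]$, we compute a nested sequence of such intervals. The left endpoint of the last one is a number $\xi=K/a_n\in\bigcap_i\Xi_i$ with $K\in\mathbb Z$ and $0<\xi<S$.

For $x=\sum_ib_ia_i$ with $b\in\{0,1\}^n$ we obtain $\xi x\in\sum_ib_i\gamma_i+[0,\frac12]+S\mathbb Z$. Thus $\sum_ib_i\gamma_i=\gamma_0$ if and only if $\lfloor\xi x\rfloor\equiv\gamma_0 \pmod S$. Equivalently,

$$a_n\gamma_0\le Kx-Sa_ny_2\le a_n(\gamma_0+1)-1 \tag{8}$$

for some integer $y_2$. In that case $y_2=\lfloor\xi x/S\rfloor\in[0,A_n]$.

Now put $A:=A_n$ and

$$G(x,y):=(x-y_1,\ \ a_ny_1-a_{n+1}y_2,\ \ Kx-Sa_ny_2).$$

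Choose $L$ to bound these forms on $[0,A]^3$ and all bounds in (7) and (8). Let $n+1$ boxes express the systems (7), and let one more express (8). In each box, the remaining coordinates range over $[-L,L]$. All numbers have polynomial length. By Lemma 4.1, case (Yes) holds if the Subset Sum instance is solvable, and case (No) holds otherwise. $\square$

**Theorem 4.3.** *Let $\mathcal R$ be coherent, for instance the expectation. With matrices in the input, it is NP-hard to decide whether (3) has optimal value zero. This holds with complete recourse and dimensions $m=1$, $\bar m=2$, $m'=7$, $s=6$.*

*Proof.* Let $X=\{0,\dots,A\}$ and write $\mathcal B_j=[\ell_j,r_j]$. Take $J$ equally likely scenarios, $c=0$, and the recourse problem

$$\min\{v:\ \ell_j-v\mathbf 1\le G(x,y)\le r_j+v\mathbf 1,\ y\in\mathbb Z_+^2,\ v\ge0\}.$$

With six slack variables it has the stated form. It is always feasible, and its costs are nonnegative. In case (Yes), the optimal value of (3) is zero. In case (No), every $x$ incurs cost at least 1 in some scenario, so the value is at least $1/J$. $\square$

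This reduction needs large matrix entries. The next one places them in the cost vector, where they do no harm to the expectation model. Risk aversion turns them back into constraints.

**Theorem 4.4.** *There are fixed matrices with $H=3$, entries in $\{0,\pm1\}$ and at most six variables per stage for which the following holds, with costs in the input:*

(i) *Problem (5) is NP-hard for every risk averse criterion that is not risk neutral.*

(ii) *Problem (6) is NP-hard for every coherent criterion other than $\mathbb E$.*

*The instances have a totally unimodular system (4), relatively complete recourse and stagewise independent right-hand sides. For risk neutral criteria, (5) is polynomial for all fixed $H$ and all fixed matrices.*

*Proof.* A risk neutral criterion is a nondecreasing function of the mean on rational-valued costs. So the last claim follows from Proposition 3.1(i).

Take an instance from Lemma 4.2. The first-stage variables are $x\in[0,A]$ and $x_0=1$. There are $J$ equally likely second-stage nodes. At node $j$ we choose $v=(x',y,u)\in\mathbb Z^6$ subject to

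$$x'=x,\qquad y\in[0,A]^2,\qquad u\in\mathcal B_j .$$

Define $f\in\mathbb Z^6$ by

$$f^\top v=\sum_{k=1}^3(2L+1)^{k-1}\big(G(x',y)-u\big)_k .$$

The three differences have absolute value at most $2L$. Successive reduction modulo $2L+1$ shows that $f^\top v=0$ if and only if $G(x',y)=u$.

Each second-stage node has two equally likely children, with variables $z\in\mathbb Z^6$. Bounds on $z-v$ and on $z$ enforce $z=v$ at one child and $z=0$ at the other. These bounds can be chosen independently of $j$. Every row of (4) has at most one entry $+1$ and at most one entry $-1$, so the system is totally unimodular.

For a rational $\mu$ and an integer $\lambda>0$, take the costs $\mu x_0-\lambda f^\top v+2\lambda f^\top z$. The total cost is then

$$Z=\mu+\lambda\sigma f^\top v_j ,$$

where $\sigma$ is independent of $j$. A policy with $Z\equiv\mu$ exists exactly in case (Yes). Every other policy satisfies $\mathbb EZ=\mu$ and $\mathbb E(Z-\mu)^+\ge\lambda/(2J)$. It suffices to show that all these other policies have objective value above that of the constant $\mu$. An optimal policy then reveals which case holds.

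(i) Since $\mathcal R$ is risk averse but not risk neutral, some rational-valued $Z^\circ$ satisfies $\mathcal R(Z^\circ)>\mathcal R(\mathbb EZ^\circ)$. Put $\mu:=\mathbb EZ^\circ$, choose an integer $C\ge\max|Z^\circ-\mu|$, and let $\lambda:=6CJ$. Let $Z\not\equiv\mu$. For $|\eta-\mu|\le C$,

$$\mathbb E(Z-\eta)^+\ge\frac{\lambda}{2J}-C=2C\ge\mathbb E(Z^\circ-\eta)^+ .$$

For all other $\eta$ we have $\mathbb E(Z^\circ-\eta)^+=(\mu-\eta)^+\le\mathbb E(Z-\eta)^+$ by Jensen's inequality. Hence $Z^\circ\preceq Z$, and $\mathcal R(Z)\ge\mathcal R(Z^\circ)>\mathcal R(\mu)$.

(ii) Take $\mu=0$ and $\lambda=1$. Node $j$ has the nested value $\kappa|f^\top v_j|$. By Lemma 2.2, the root has value at least $\kappa/J>0$ unless $Z\equiv0$. $\square$

All policies in this proof have the same mean. Hence, for $\alpha\in(0,1)$, it is NP-hard to compute even one efficient point for the pair $(\mathbb E,\mathrm{CVaR}_\alpha)$.

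For the rest of this section the costs are fixed too. The input consists only of the tree, its probabilities and the right-hand sides.

**Theorem 4.5.** *There is a model with $H=3$, one variable per stage, and fixed matrices and costs with entries in $\{0,\pm1\}$ that has the following property. Problem (5) is strongly NP-hard for every piecewise smooth spectral risk measure that is not a CVaR mixture.*

*Proof.* The distortion is not piecewise linear. So there is a rational $p^*\in(0,1)$ near which $g$ is three times continuously differentiable and at which $g''(p^*)<0$.

We reduce from unweighted Max Cut [12] on a graph with $k$ edges and no isolated vertices. Let $(u_i,v_i)$, $i=1,\dots,2k$, list every edge in both orientations. Extend the list to $4k$ pairs by $(u_{4k+1-i},v_{4k+1-i}):=(u_i,v_i)$.

The first-stage variable is fixed at zero. Each vertex $u$ is a second-stage node with a variable $y_u\in\{0,1\}$. The third-stage variable $z$ is the only cost, and it is determined through bounds on $z-y$, $z+y$ and $z$. For a small rational $\delta>0$ the leaves are as follows:

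- For each $i$, one leaf below $u_i$ has $z=i-1+y_{u_i}$, and one leaf below $v_i$ has $z=i-y_{v_i}$. Both have unconditional probability $\delta$.
- An extra second-stage node has a leaf $z=4k$ of probability $p^*-4k\delta$ and a leaf $z=0$ of probability $1-p^*-4k\delta$.

Put $o_i:=4k+1-2i$ and $t_i:=y_{u_i}-y_{v_i}$. Among the leaves of the first kind, exactly $2(4k-i)+1+t_i$ have $z\ge i$. Therefore

$$\mathcal R(Z)=\sum_{i=1}^{4k}g(\mathbb P(Z\ge i))=\sum_{i=1}^{4k}g\big(p^*+\delta(o_i+t_i)\big).$$

By the symmetries of the list,

$$\sum_io_i=\sum_it_i=\sum_io_it_i=0,\qquad \sum_it_i^2=4\,\mathrm{cut}(y).$$

Also $|o_i+t_i|\le4k$. Taylor's formula gives

$$\mathcal R(Z)=c_0+2g''(p^*)\delta^2\,\mathrm{cut}(y)+r(y),\qquad |r(y)|\le C(4k)^4\delta^3,$$

where $c_0$ does not depend on $y$ and $C$ depends only on $g$. Choose $\delta=1/(C'k^4)$, with an integer $C'$ large in terms of $g$. Then all probabilities are positive, the expansion applies, and $|r(y)|<|g''(p^*)|\delta^2$. So every optimal policy defines a maximum cut. All numbers in the instance have polynomially bounded numerators and denominators. $\square$

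In the nested problem, probabilities can take over the role of large costs. One application of $\mathcal R$ produces the slope $g(p)$, and the next penalizes deviation from a line with that slope. The result is a problem of simultaneous Diophantine approximation, whose use for hardness goes back to Lagarias [19].

We need the following theorem of Guruswami and Khanna [14]. There is a constant $\beta_0>0$ such that, given a 3-colorable graph, it is NP-hard to find a 4-coloring in which at most a fraction $\beta_0$ of the edges is monochromatic.

**Theorem 4.6.** *There is a model with $H=4$, at most two variables per stage, and fixed matrices and costs with entries in $\{0,\pm1\}$ that has the following property. For every coherent $\mathcal R\notin\{\mathbb E,\max\}$ there is an $\varepsilon>0$ such that solving (6) within additive error $\varepsilon$ is NP-hard under Turing reductions.*

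*Proof.* The variables of the four stages are $x$, $(w,y)$, $(w',y')$ and $z$. The constraints are two-sided bounds on each variable and on

$$x-w,\qquad w'\pm w,\qquad y'\pm y,\qquad z-w'.$$

The cost is $y'+z$.

Below a second-stage node we use a subtree with integer parameters $U>0$, $D$ and a rational parameter $p\in(0,1)$. We require $|w|,|y|\le U$. The node has two equally likely children $\sigma=\pm1$, at which

$$w'=U+\sigma w,\qquad y'=\sigma y-D .$$

Below each of them, $z=w'$ with conditional probability $p$, and $z=0$ otherwise. Let $\kappa,g,p_0$ be as in Lemma 2.2. Since $w'\ge0$, child $\sigma$ has the value $\sigma y-D+g(p)(U+\sigma w)$. The second-stage node therefore has the value

$$g(p)U-D+\kappa\,|g(p)w+y|. \tag{9}$$

Fix a multiple $B$ of 3 with $B\ge60$, $B\ge80/\beta_0$ and $1-1/B\ge g(p_0)$. Fix a positive rational $\varepsilon\le\kappa/B$. Suppose that an oracle solves (6) within error $\varepsilon$.

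*Step 1 (Calibration).* Use a single second-stage node and fix $w=U$. By (9), the returned $y$ satisfies $|g(p)U+y|\le\frac12+\frac1B\le1$. So one oracle call evaluates $g(p)$ within $1/U$.

Given rationals $\gamma\in[g(p_0),1]$ and $\theta>0$, we can now find $p$ with $|g(p)-\gamma|\le\theta$ by bisection on $[p_0,1]$. Evaluate $g$ at the midpoint within $\theta/3$, and stop if the estimate is within $2\theta/3$ of $\gamma$. Otherwise the estimate tells which half to keep. By Lemma 2.2(iii), this stops after $O(\log(1/\theta))$ steps.

*Step 2 (Construction).* Let a 3-colorable graph on $\{1,\dots,n\}$ be given. Put $U:=B^n$ and require $0\le x\le U$. The edges $j=\{u,v\}$, $u<v$, are equally likely second-stage nodes. For edge $j$ put

$$\xi_j:=B^{-u}-B^{-v}\in[1/U,1/B],\qquad D_j:=(1-\xi_j)U\in\mathbb Z,$$

and impose

$$\lceil 0.3/\xi_j\rceil\le x-w\le\lfloor0.7/\xi_j\rfloor. \tag{10}$$

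These bounds imply $|w|\le U$. By Step 1, find $p_j$ with $|g(p_j)-(1-\xi_j)|\le\varepsilon/(2U)$. Then (9) differs from $\kappa|(1-\xi_j)w+y|$ by at most $\varepsilon$. The minimum of the latter over $y$ is $\kappa\|\xi_jw\|$, where $\|\cdot\|$ denotes distance to the nearest integer.

*Step 3 (A good policy exists).* Let $c_u\in\{0,1,2\}$ be a proper coloring, and put $x:=\sum_uc_uB^u/3$. This is an integer in $[0,U]$. Modulo 1, the number $B^{-u}x$ lies in $c_u/3+[0,1/B]$. So the fractional part $\phi_j$ of $\xi_jx$ is within $1/B$ of $1/3$ or $2/3$.

At node $j$ choose $w:=x-\lfloor\phi_j/\xi_j\rfloor$. Since $B\ge60$, this satisfies (10), and $\|\xi_jw\|\le1/B$. The optimal value is thus at most $\kappa/B+\varepsilon$. The returned policy has value at most $3\kappa/B$.

*Step 4 (Decoding).* For the returned $x$, color $u$ by the quarter of $[0,1)$ that contains the fractional part of $B^{-u}x$. A monochromatic edge $j$ has $\|\xi_jx\|<1/4$, while (10) gives $\|\xi_j(x-w)\|\ge0.3$. Hence $\|\xi_jw\|\ge1/20$.

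Let $\beta$ be the fraction of monochromatic edges. Since $\mathcal R\ge\mathbb E$,

$$\kappa\beta/20-\varepsilon\le3\kappa/B .$$

Therefore $\beta\le80/B\le\beta_0$. $\square$

The two exceptions are also the law-invariant coherent risk measures that are unchanged by nesting, see Shapiro [28]. For them (6) coincides with (5), and Proposition 5.1 below applies.

## 5. Algorithms

The first algorithm applies the reformulation of [27] along a tree.

**Proposition 5.1.** *Let $H$, the matrices and the costs be fixed, and let $\mathcal R$ be a rational CVaR mixture. Then (5) is solvable in polynomial time.*

*Proof.* Scale the costs to integers. Write $\mathcal R=\lambda_0\max+\sum_{i\ge1}\lambda_i\mathrm{CVaR}_{\alpha_i}$ with $\alpha_i<1$. For each $i\ge0$ add a root variable $\eta_i$ and state variables

$$r_{i,\rm root}=q_1^\top x_{\rm root}-\eta_i,\qquad r_{i,\nu}=r_{i,\nu^-}+q_t^\top x_\nu .$$

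At the leaves require $r_{0,\nu}\le0$, and for $i\ge1$ add variables $v_{i,\nu}\ge\max\{r_{i,\nu},0\}$. By (2), we have to minimize

$$\sum_{i\ge0}\lambda_i\eta_i+\sum_{i\ge1}\frac{\lambda_i}{1-\alpha_i}\,\mathbb E\,v_i .$$

Each optimal $\eta_i$ can be taken among the values of $Z$. So all new variables may be declared integer and bounded. The enlarged matrices are fixed, and Proposition 3.1(i) applies. $\square$

To show that the thresholds in Section 4 are exact, we replace the integer variables of all scenarios by a bounded number of shared ones. Describing solutions by rounded affine functions is familiar from parametric integer programming, cf. [11].

We use the proximity theorem of Cook et al. [6]. Let $M$ be an integral matrix with $n$ columns and subdeterminants at most $D$ in absolute value. If a mixed-integer program over $Mv\le b$ and its linear relaxation are both solvable, then every optimal solution of the relaxation is within maximum-norm distance $nD$ of a mixed-integer optimum.

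**Lemma 5.2.** *Let $M$ be as above and of rank $n$. Consider a mixed-integer linear program over $Mv\le b-Cu$ with parameter $u$. Put $\Gamma:=1$ if only one variable is integer, and $\Gamma:=nD$ otherwise. For each set $I$ of $n$ independent rows define, on the coordinates of the integer variables,*

$$\omega_I(u):=\lfloor-M_I^{-1}C_Iu\rfloor,\qquad \mathcal E_I(b):=\{e \text{ integral}:\ \|e-M_I^{-1}b_I\|_\infty\le\Gamma+1\}.$$

*If the program has an optimal solution, it has one whose integer variables equal $\omega_I(u)+e$ for some $I$ and some $e\in\mathcal E_I(b)$.*

*Proof.* Since $M$ is integral and the mixed-integer program is solvable, the relaxation is bounded. It has an optimal vertex $M_I^{-1}(b_I-C_Iu)$. The integer variables of some optimum are within distance $\Gamma$ of this vertex. In general this is the proximity theorem. With one integer variable, the optimal value is a convex function of that variable, so rounding up or down suffices. The floor in $\omega_I$ adds an error below 1. $\square$

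The function $\omega_I$ depends neither on $b$ nor on the objective. It is therefore common to all scenarios.

**Lemma 5.3.** *Fix $d$ and a rational CVaR mixture $\mathcal R$. For each scenario $j$, let a list of functions $f_{jk}:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ be given. Each is an explicit maximum of rational affine functions on an explicit rational polyhedron, and $+\infty$ elsewhere. Then $\mathcal R\big((\min_kf_{jk}(u))_j\big)$ can be minimized over the mixed-integer points of a rational polytope in polynomial time.*

*Proof.* Form the arrangement of the hyperplanes that define the domains or on which two affine pieces agree. Since $d$ is fixed, its relatively open faces can be enumerated in polynomial time. On each face, one index $k(j)$ attains the minimum for scenario $j$ throughout.

For each of these selections, minimize $\mathcal R\big((f_{j,k(j)}(u))_j\big)$ over the whole feasible set. By (2), this is a mixed-integer linear program with at most $d$ integer variables, hence polynomial by [20]. By monotonicity, each selection bounds the objective from above. At any point $u$, the selection of the face containing $u$ is exact. So the best of the computed solutions is optimal. $\square$

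**Proposition 5.4.** *Fix $m,\bar m,m',s$ and a rational CVaR mixture $\mathcal R$. Then (3) is solvable in time polynomial in the input length and the largest absolute entry of $(W,W')$. If $\bar m=1$, it is solvable in time polynomial in the input length alone.*

*Proof.* Write the recourse problem in inequality form and apply Lemma 5.2 with $u=x$. Treat the vectors $\omega_I$ as new integer variables, in a box that contains all $\omega_I(x)$, $x\in X$. Their number is constant.

For scenario $j$ and a candidate $(I,e)$, let $f_{j,I,e}(x,\omega)$ be the total cost when $y=\omega_I+e$ and $y'$ is chosen optimally. This is a polyhedral convex function, and Fourier–Motzkin elimination describes it explicitly. For integral $\omega$,

$$\min_{I,e}f_{j,I,e}(x,\omega)\ge c^\top x+\Phi(h_j-Tx),$$

with equality for all $j$ at $\omega=\omega(x)$. Each scenario has $O((\Gamma+1)^{\bar m})$ candidates. Lemma 5.3 completes the proof. $\square$

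**Proposition 5.5.** *Let $H=3$, let the sizes of the matrices be fixed, and let the costs be integral. For the mean-CVaR criterion, (5) and (6) are solvable in time polynomial in the input length and the largest absolute entry $\Delta$ of the matrices and cost vectors.*

*Proof.* For (5), introduce $\eta$ at the root as in Proposition 5.1. For (6), introduce an integer variable $\eta$ at each second-stage node and an excess variable at each leaf. After renaming, both problems ask us to minimize $\mathcal R'\big((c^\top x+F_j(x))_j\big)$ over the first-stage decisions. Here $\mathcal R'$ is the expectation or the mean-CVaR criterion, respectively, and

$$F_j(x)=\min\Big\{a^\top v+\sum_l\pi_{l|j}\,r^\top z_l:\ T_2x+W_2v\le h_j,\ \ T_3v+W_3z_l\le h_l,\ \ v,z_l\text{ integral}\Big\}.$$

The index $l$ runs over the children of $j$, which have conditional probabilities $\pi_{l|j}$. The matrices have fixed size and entries $O(\Delta)$. The vector $r$ is a positive multiple of an integral vector with entries $O(\Delta)$.

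Fix $j$ and apply Lemma 5.2 to the leaves, with parameter $v$. Put $u:=(v,(\omega_I)_I)$, restricted to a sufficiently large box. Each leaf has polynomially many candidates $z_l=\omega_I+e$. In $u$-space, form the arrangement given by the box, the constraints $T_3v+W_3(\omega_I+e)\le h_l$, and the cost comparisons between candidates of the same leaf.

The normals of these hyperplanes do not depend on $j$, $l$ or $e$. Taken with both signs, they form an integral matrix $N$ of fixed size, with full column rank and entries $O(\Delta)$. Hence the closure of each face $P$ inside the box has the form $\{u:Nu\le b_P\}$.

Keep the faces on which every leaf has a feasible candidate. On each, fix a cheapest feasible candidate per leaf. These candidates stay feasible on the closure, and the objective becomes an affine function $\ell_P(u)$. We claim that

$$F_j(x)=\min_P\ \min\{\ell_P(u):\ Nu\le b_P,\ W_2v\le h_j-T_2x,\ u\text{ integral}\}. \tag{11}$$

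Indeed, every point on the right gives a feasible choice of $v$ and $(z_l)_l$. Conversely, for an optimal $v$, the point $u=(v,\omega(v))$ and its face attain $F_j(x)$.

All inner programs in (11) have the same matrix and the same dependence on $x$. Apply Lemma 5.2 to them with parameter $x$. This yields shared vectors $\omega'_I(x)$ and polynomially many candidates $u=\omega_I'+e$ for each pair $(j,P)$. Each candidate defines a function of $(x,\omega')$ that is affine on a polyhedron and $+\infty$ elsewhere. For integral $\omega'$, the minimum of these functions is at least $F_j(x)$, with equality at $\omega'=\omega'(x)$. Lemma 5.3 applies. $\square$

The additive error in Theorem 4.6 is also of the right order for the mean-CVaR criterion. By (2), the relaxation of (6) is a linear program. For fixed $H$ and fixed matrices, Proposition 3.1 finds a policy within distance $C$ of its optimal solution whenever a policy exists. By Lemma 2.2(i), this policy is optimal up to $C\sum_t\|q_t\|_1$, whatever the tree and the right-hand sides.

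Table 1 summarizes the situation for model (1).

**Table 1.** Complexity for fixed dimensions and fixed $H$. "Polynomial" holds for every choice of the fixed data, and "NP-hard" for some choice.

| Fixed data | Expectation | Mean-CVaR of total cost | Nested mean-CVaR |
|---|---|---|---|
| Dimensions only | NP-hard for $H\ge2$ | NP-hard for $H\ge2$ | NP-hard for $H\ge2$ |
| Matrices | polynomial [7,18] | polynomial for $H=2$, NP-hard for $H\ge3$ | polynomial for $H=2$, NP-hard for $H\ge3$ |
| Matrices and costs | polynomial [7,18] | polynomial | polynomial for $H\le3$, NP-hard for $H\ge4$ |

The exponents in Propositions 5.4 and 5.5 depend on the dimensions, and we make no claim of practical efficiency. For (5) with fixed costs, the classification of coherent criteria that are not piecewise smooth and spectral remains open.
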